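# Ray Projection with Few and Short Integer Rays for Polytopes with Prohibitively Many Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The Integer Ray Method (IRM) optimizes a linear function over a polyhedron $\mathcal P\subseteq\mathbb R^n_+$ containing the origin. It accesses $\mathcal P$ through an *intersection sub-problem*: given an integer ray, find the point and the constraint at which the ray leaves $\mathcal P$. Porumbel proved that the IRM converges finitely, with no explicit bound on the number of rays or on their *height* (largest entry). We bound both quantities by replacing the ray generator. For every integer $H\ge1$, at most $100\,n\ln(2nH)$ integer rays of height at most $32nH$ suffice to detect unboundedness, or to find a feasible solution at least as good as those on all rays of height at most $H$. No conditioning assumption is needed. For rational data, the method closes the optimality gap exactly once $H$ reaches an explicit threshold. For $H\ge n$, both bounds are optimal up to constant factors among deterministic methods: $\Omega(n\log H)$ rays are necessary, and a method that uses $O(n\log H)$ rays needs height $\Omega(nH)$. These results concern the number and the input size of the sub-problems. The new generator is computable, but we do not give an efficient implementation.

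## 1 Introduction

Cutting-plane methods and Column Generation (CG) both deal with Linear Programs (LPs) whose constraints are too numerous to list. We consider

$$\max\{b^\top x:\ x\in\mathcal P\},\qquad \mathcal P=\{x\in\mathbb R^n_+:\ a^\top x\le c_a\ \ \forall[c_a,a]\in\overline{\mathcal A}\},\tag{1.1}$$

where $\overline{\mathcal A}$ is finite and all $c_a\ge0$.

The IRM of Porumbel [12] repeatedly chooses an integer ray $r$ and computes the largest $t^*$ with $t^*r\in\mathcal P$. The point $t^*r$ provides a lower bound, and the constraints hit so far provide an upper bound. The rays are kept integer because the sub-problem can then often be solved by Dynamic Programming (DP), with one state for each value of $a^\top r$. The total DP effort depends on how many rays are used and on how large they are.

The main theorem of [12] (Theorem 2) states that, for rational constraints, the gap falls below any $\epsilon>0$ after finitely many steps. Its proof lets the rays double in size as often as necessary, and estimates neither quantity.

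To formulate a quantitative target, call $\|r\|_\infty$ the *height* of $r$ and let $R_H=\{0,\dots,H\}^n$. We say that a feasible solution *dominates* a set of rays if no feasible point on these rays has a larger objective value. One can dominate $R_H$ by trying each of its $(H+1)^n$ members. We prove the following.

**(1) Few short rays suffice (Theorem 2).** At most $100\,n\ln(2nH)$ integer rays of height at most $32nH$ either dominate $R_H$ or prove that (1.1) is unbounded. The bounds do not depend on $b$ or on the constraints.

**(2) The gap closes exactly (Corollary 1).** Suppose the constraints are rational, and $D$ bounds the height of the rays through the vertices and extreme directions of all relaxations obtained by dropping constraints. With $H=D$, the method proves unboundedness or ends with equal lower and upper bounds. If $D$ is unknown, the number of rays grows by a factor $O(\log 2D)$ and their height by a factor 2.

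**(3) Both bounds in (1) are sharp (Theorem 3).** For $n\ge3$, a deterministic method that dominates $R_H$ using rays of height at most $\alpha H$ needs
$$\Omega\big(\max\{1,\,n/\alpha\}\cdot n\log(H+1)\big)$$
rays in the worst case, even on packing LPs. For $H\ge n$, the count in (1) is thus optimal up to a constant factor, and it cannot be attained with height $o(nH)$.

We keep the sub-problem and the bounds of the IRM, but we choose the rays differently. We claim no rate for the original generator, and our estimates do not include the time spent choosing the rays.

### 1.1 Context and Related Work

#### 1.1.1 Methods with Unrestricted Queries

Projective Cutting-Planes [13], the successor of the IRM, projects from arbitrary interior points along arbitrary directions. It therefore gives up the integrality of the sub-problem input.

With a separation oracle, exact linear optimization goes back to Grötschel, Lovász and Schrijver [5]. Dadush, Végh and Zambelli [4] find exact primal and dual solutions with $O(n^2\log(n/\delta))$ calls, where $\delta$ is a condition number, using a number of arithmetic operations polynomial in $n$ and $\log(1/\delta)$. Jiang [7] minimizes a convex function with $O(n\log(nH))$ calls and exponential computing time, under an integrality assumption on its minimizers in a box of radius $H$.

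A call count of this order is thus already known when the queries are free. These results do not restrict the queries to integer rays of height $O(nH)$. The distinction matters for a pseudo-polynomial DP, which pays for the magnitude of its input rather than for its bit length.

#### 1.1.2 Methods Involving Integer Points

For convex minimization over the integer points of a box, Basu and Oertel [1] show that cutting-plane methods need exponentially many calls in the dimension. Allowing small denominators changes the problem. The Cut-or-Average algorithm of Dadush, Eisenbrand and Rothvoss [3] takes a convex set $K$ and an integer $\ell\ge5(n+1)$. In time $2^{O(n)}$, it finds a point of $K\cap\frac1\ell\mathbb Z^n$ or decides that $K\cap\mathbb Z^n=\emptyset$.

We regard [3] and [7] as the closest results. The former has a factor $O(n)$ in the denominator of the *output*, and the latter has a near-linear number of calls. Our contribution is to obtain the factor $O(n)$ for *every query* together with that number of calls, and to show that this combination is optimal in the sense of (3).

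#### 1.1.3 Origin of the Techniques

Our generator is driven by a potential with two terms. The first is the volume of a weighted zonotope, and we optimize the weights as in optimal experimental design [9]. The second is a conic variant of the functional underlying moment measures [2], and is related to the universal barrier [11].

Obtaining constant progress from strict concavity is the principle of the inscribed ellipsoid method [14]. Measuring volumes relative to a lattice, so as to follow them through changes of dimension, is an idea used in [7].

To find an integer ray, we use the vector balancing technique of Guo, Fang and Lu [6], in the form given by Karingula and Lovett [8]. The lower bound combines a resisting oracle [10] with the use of separate fibers, as in [1].

### 1.2 Paper Organization

Section 2 presents the method and proves its convergence bounds. Section 3 gives the lower bound. Section 4 applies the method to CG duals and to convex functions, and Section 5 concludes. Appendix A proves the rounding lemma.

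## 2 The Integer Ray Method with a Zonotope Generator

For $\mathcal A\subseteq\overline{\mathcal A}$, let $\mathcal P_{\mathcal A}\supseteq\mathcal P$ be the outer polyhedron defined by $x\ge0$ and the constraints in $\mathcal A$. For $v\in\mathbb Z^n_+$, put
$$\operatorname{val}_{\mathcal A}(v)=\sup\{t\,b^\top v:\ t\ge0,\ tv\in\mathcal P_{\mathcal A}\}\in[0,\infty].$$
This is an upper bound on the true value $\operatorname{val}(v)=\operatorname{val}_{\overline{\mathcal A}}(v)$ of the ray $v$.

### 2.1 Building Blocks and Pseudocode

The input is a finite set $R\subset\mathbb Z_+^n$ of rays to be dominated, for instance $R_H$. A member of $R$ is *promising* as long as the known constraints allow it to beat the current lower bound. The next ray depends only on the set $S$ of promising rays, and it need not belong to $R$.

**Algorithm 1.** Dominating a finite set $R\subset\mathbb Z^n_+$.

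1. Set $\mathcal A\leftarrow\emptyset$ and $x_{\rm lb}\leftarrow0$.
2. Set $S\leftarrow\{v\in R:\operatorname{val}_{\mathcal A}(v)>b^\top x_{\rm lb}\}$. If $S=\emptyset$, return $x_{\rm lb}$ and $\mathcal A$.
3. Set $r\leftarrow\texttt{nextRay}(S)$ (Section 2.3).
4. Solve the intersection sub-problem on $r$ (Section 2.2). If $t^*=\infty$, return "unbounded".
5. Add the first-hit constraint to $\mathcal A$. If $t^*b^\top r>b^\top x_{\rm lb}$, set $x_{\rm lb}\leftarrow t^*r$. Go to Step 2.

Every promising $v$ satisfies $b^\top v>0$. The generator returns a nonzero, nonnegative combination of promising rays. Hence $r\ge0$ and $b^\top r>0$, which justifies the answer "unbounded" in Step 4.

### 2.2 The Intersection Sub-problem

**Definition 1.** On input $r\in\mathbb Z^n_+$, the intersection sub-problem returns $t^*=\sup\{t\ge0:tr\in\mathcal P\}$. If $t^*<\infty$, it also returns a *first-hit constraint*, that is, any $[c_a,a]\in\overline{\mathcal A}$ with $a^\top r>0$ and $t^*a^\top r=c_a$.

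The condition $a^\top r>0$ is automatic when $c_a>0$. When $c_a=0$, it says that the returned constraint really blocks the ray.

**Proposition 1.** *Consider an iteration with ray $r$ and $t^*<\infty$. Let $S$ and $S'$ be the promising sets before and after it. There is $\theta\in\mathbb R^n$ such that $\theta^\top r=0$ and $S'\subseteq\{v\in S:\theta^\top v<0\}$.*

*Proof.* Since $\mathcal A$ and $b^\top x_{\rm lb}$ only grow, $S'\subseteq S$. Let $[c_a,a]$ be the first-hit constraint and put
$$\theta=(b^\top r)\,a-(a^\top r)\,b.$$
Then $\theta^\top r=0$. If $v\in S$ and $\theta^\top v\ge0$, then $a^\top v/b^\top v\ge a^\top r/b^\top r>0$. The new constraint bounds the value of $v$ by
$$c_a\frac{b^\top v}{a^\top v}\le c_a\frac{b^\top r}{a^\top r}=t^*b^\top r.$$
So $v$ is no longer promising. ∎

It remains to find a short integer ray such that *every* hyperplane through it removes a substantial part of $S$.

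### 2.3 Constructing the Next Integer Ray

Call a finite nonempty set $S\subset\mathbb Z^n$ *pointed* if some linear function is positive on all its members. Nonempty promising sets are pointed.

Let $k$ be the rank of $S$. We choose a basis of the lattice $\mathbb Z^n\cap\operatorname{span}S$ and use it to identify this lattice with $\mathbb Z^k$. Volumes and integrals are taken in these coordinates, and they do not depend on the chosen basis.

#### 2.3.1 A Potential for Sets of Rays

For weights $\mu\in\mathbb R^S_+$, define the zonotope
$$Z(\mu)=\sum_{v\in S}\mu_v[0,v].$$
For offsets $\varphi\in\mathbb R^S$, define
$$Q(\varphi)=\{g\in\mathbb R^k:\ g^\top v+\varphi_v\ge0\ \ \forall v\in S\},$$
$$I(\mu,\varphi)=\int_{Q(\varphi)}\exp\Big(-\sum_{v\in S}\mu_v(g^\top v+\varphi_v)\Big)\,dg,\qquad J(\mu)=\sup_\varphi I(\mu,\varphi).$$
Since $S$ is pointed, $Q(\varphi)$ has nonempty interior, so $I(\mu,\varphi)>0$. We will use four properties of $J$.

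- **(J1)** $J$ is nonincreasing in each $\mu_v$, and $J(\lambda\mu)=\lambda^{-k}J(\mu)$ for $\lambda>0$. The first claim holds because $g^\top v+\varphi_v\ge0$ on $Q(\varphi)$. The second follows by rescaling $g$ and $\varphi$.
- **(J2)** $J(\mu)<\infty$ if the support of $\mu$ spans $\mathbb R^k$. Indeed, keeping only the constraints and terms of a basis $v_1,\dots,v_k$ in the support gives $J(\mu)\le\big(|\det(v_1,\dots,v_k)|\prod_i\mu_{v_i}\big)^{-1}$.
- **(J3)** Deleting a vector $v$ of weight zero leaves $J$ unchanged, provided the remaining vectors span $\mathbb R^k$. The deletion can only enlarge $I$, and the larger value is recovered by monotone convergence as $\varphi_v\to\infty$.
- **(J4)** $J$ is lower semicontinuous, because each $I(\cdot,\varphi)$ is so by Fatou's lemma.

**Definition 2.** The *potential* of a pointed set $S$ of rank $k$ is
$$\Phi(S)=\max\Big\{\ln\operatorname{vol}Z(\mu)-\ln J(\mu):\ \mu\in\mathbb R_+^S,\ \sum_v\mu_v=k\Big\}.\tag{2.1}$$

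The objective takes values in $[-\infty,\infty)$ and is upper semicontinuous by (J4). The maximum is therefore attained. Putting weight 1 on $k$ independent members of $S$ and using the estimate in (J2) shows that $\Phi(S)\ge2\ln|\det(v_1,\dots,v_k)|\ge0$. In particular, optimal weights have a spanning support.

**Proposition 2.** *Let $S\subset\mathbb Z^n$ be pointed.*

*(a) If $\emptyset\ne S'\subseteq S$, then $\Phi(S')\le\Phi(S)$, even when the ranks differ.*

*(b) If $\|v\|_1\le B$ for all $v\in S$, then $0\le\Phi(S)\le n\ln(e^2B^2/2)$.*

*Proof.* (a) It suffices to treat $S=S'\cup\{v\}$. Take optimal weights for $S'$. If $v\in\operatorname{span}S'$, give $v$ weight zero and apply (J3).

Otherwise, let $k$ be the rank of $S'$. Extend a basis of $\mathbb Z^n\cap\operatorname{span}S'$ to a basis of $\mathbb Z^n\cap\operatorname{span}S$. In these coordinates $S'\subset\mathbb Z^k\times\{0\}$, and the last coordinate $h$ of $v$ is a nonzero integer. Give $v$ weight 1, so that the weights sum to $k+1$.

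The volume of the zonotope is multiplied by $|h|$. The variable $g_{k+1}$ occurs only in $g^\top v+\varphi_v$, and integrating it out shows that $I$ is divided by $|h|$ for every choice of offsets. The objective in (2.1) thus increases by $2\ln|h|\ge0$.

(b) Note that $B\ge1$. Adding a unit vector outside the span preserves pointedness and the norm bound. By (a), we may assume $k=n$ and use the standard coordinates.

For feasible $\mu$, the set $Z(\mu)$ is a translate of $\sum_v\mu_v[-v/2,v/2]$, which lies in the $\ell_1$-ball of radius $nB/2$. Hence
$$\operatorname{vol}Z(\mu)\le(nB)^n/n!\le(eB)^n.$$
With all $\varphi_v=1$, the set $Q(\varphi)$ contains the cube $[-1/B,1/B]^n$. The average of $\sum_v\mu_v(g^\top v+1)$ over this cube is $n$. Jensen's inequality gives $J(\mu)\ge(2/B)^ne^{-n}$, and (b) follows. ∎

#### 2.3.2 Locating an Integer Point in the Zonotope

We use the following variant of [8, Lemma 1.4]. Its proof is in Appendix A.

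**Lemma 1.** *Let $K\subset\mathbb R^k$ be nonempty, bounded, open and convex. Let $v_1,\dots,v_k\in\mathbb Z^k$ be linearly independent, with $\operatorname{vol}(K\cap(K+4v_i))\ge\frac12\operatorname{vol}K$ for all $i$. Then every translate of $K$ meets $\mathbb Z^k$.*

**Proposition 3.** *Let $\mu$ attain (2.1), and write $Z=Z(\mu)$. There is an integer point*
$$r\in16\sum_{v\in S}\mu_vv+16\operatorname{int}Z.\tag{2.2}$$

*Proof.* Fix $v\in S$ and $s>0$. Increase $\mu_v$ by $s$, and then multiply all weights by $k/(k+s)$. The new weights are feasible in (2.1). By (J1) and the optimality of $\mu$,
$$\operatorname{vol}(Z+s[0,v])\le(1+s/k)^{2k}\operatorname{vol}Z.$$
The left-hand side is affine in $s\ge0$, since adding a segment lengthens all parallel chords by the same amount. Comparing derivatives at $s=0$ shows that its slope is at most $2\operatorname{vol}Z$. Taking $s=1/4$, we obtain
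$$\operatorname{vol}\big(Z\cup(Z+v/4)\big)\le\tfrac32\operatorname{vol}Z,\qquad\text{so}\qquad\operatorname{vol}\big(Z\cap(Z+v/4)\big)\ge\tfrac12\operatorname{vol}Z.$$
Lemma 1 now applies to $K=16\operatorname{int}Z$ and any $k$ independent members of $S$. ∎

We define $\texttt{nextRay}(S)$ to be such a point $r$, read back in $\mathbb Z^n$. By (2.2),
$$r=\sum_{v\in S}\lambda_vv\quad\text{with}\quad16\mu_v\le\lambda_v\le32\mu_v,\quad\text{and so}\quad0<\sum_v\lambda_v\le32n.\tag{2.3}$$

### 2.4 Driving the Promising Set to Empty

#### 2.4.1 Worst-Case Progress of One Iteration

**Theorem 1.** *Let $S\subset\mathbb Z^n$ be pointed, let $r=\texttt{nextRay}(S)$, and let $\theta^\top r\ge0$. If $S'\subseteq\{v\in S:\theta^\top v<0\}$ has the same rank as $S$, then*
$$\Phi(S')\le\Phi(S)-\tfrac1{50}.$$

*Proof.* We work in the lattice coordinates of the common span, and represent the restriction of $\theta$ by a vector of $\mathbb R^k$. This vector is nonzero because $S'\neq\emptyset$. Let $\mu$ be the weights that define $r$. Let $\mu'$ be optimal weights for $S'$, extended by zero to $S$, as (J3) permits. We will show that a mixture of $\mu$ and $\mu'$ is strictly better in (2.1) than the corresponding average of their values.

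**Step 1: the hyperplane splits the weights in a balanced way.** For any weights $\omega$, put
$$u_\pm(\omega)=\sum_v\omega_v\max(\pm\theta^\top v,0).$$
The maximum of $\theta^\top x$ over $Z(\mu)$ is $u_+(\mu)$, and it is not attained in the interior. Thus (2.2) gives
$$0\le\theta^\top r<16\big(u_+(\mu)-u_-(\mu)\big)+16u_+(\mu),$$
that is, $u_-(\mu)<2u_+(\mu)$. Fix $t\in(0,1)$ so small that $\nu=(1-t)\mu+t\mu'$ satisfies the same strict inequality. With
$$u=u_+(\nu),\qquad d=u_-(\nu)-u_+(\nu)=-\sum_v\nu_v\theta^\top v,$$
we have $u>0$ and $d<u$.

**Step 2: the gain from mixing is a relative entropy.** Take $\xi>0$ so small that
$$d(\ln2+\xi)\le u\ln2.\tag{2.4}$$
By (J2), we can choose $\varphi$ with $I:=I(\nu,\varphi)\ge e^{-\xi}J(\nu)$. Write $y_v(g)=g^\top v+\varphi_v$, and let
$$Q=Q(\varphi)\subseteq Q'=\{g:\ y_v(g)\ge0\ \ \forall v\in S'\}.$$
Consider the probability densities
$$\rho=\frac{\mathbf 1_Q\,e^{-\sum\nu_vy_v}}{I},\qquad\rho_0=\frac{\mathbf 1_Q\,e^{-\sum\mu_vy_v}}{I_0},\qquad\rho_1=\frac{\mathbf 1_{Q'}\,e^{-\sum\mu'_vy_v}}{I_1}.$$
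Their normalizing constants satisfy $I_0\le J(\mu)<\infty$ and $I_1\le J(\mu')<\infty$. We use the same letters for the associated measures. On $Q$ we have the identity
$$(1-t)\ln I_0+t\ln I_1-\ln I=(1-t)\ln\frac\rho{\rho_0}+t\ln\frac\rho{\rho_1}.$$
Integrate it against $\rho$. The first relative entropy on the right is nonnegative. By Pinsker's inequality, the second is at least $2\tau^2$, where $\tau=\sup_E|\rho(E)-\rho_1(E)|$. Therefore
$$\ln J(\nu)\le(1-t)\ln J(\mu)+t\ln J(\mu')-2t\tau^2+\xi.\tag{2.5}$$

**Step 3: a translation splits $Q$ into two halves.** For $s\ge0$, let
$$G_s=\{g\in Q:\ g-s\theta\in Q\}.$$
Then $G_s=Q(\varphi^s)$, where $\varphi^s_v=\varphi_v-s\max(\theta^\top v,0)$. Consequently
$$e^{su}\,I\,\rho(G_s)=I(\nu,\varphi^s)\le J(\nu)\le e^\xi I,$$
so $\rho(G_s)\le e^{\xi-su}$.

The function $s\mapsto\rho(G_s)$ is continuous, because hyperplanes have measure zero, and it equals 1 at $s=0$. We can thus fix $s$ with $\rho(G_s)=1/2$. This $s$ satisfies $su\le\ln2+\xi$. It follows that $sd\le\ln2$: this is trivial if $d\le0$, and follows from (2.4) otherwise.

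Put $G=G_s$ and $F=Q\setminus G$. For $g\in G$ we have $\rho(g-s\theta)=e^{-sd}\rho(g)$, whereas $F-s\theta$ is disjoint from $Q$. Hence
$$\rho(G)=\rho(F)=\tfrac12,\qquad\rho(G-s\theta)\ge\tfrac14,\qquad\rho(F-s\theta)=0.\tag{2.6}$$

**Step 4: the density $\rho_1$ treats the two halves alike.** Since $\theta^\top v<0$ on $S'$, we have $Q'-s\theta\subseteq Q'$. The ratio $\rho_1(g-s\theta)/\rho_1(g)$ is therefore constant on $Q'$, which gives
$$\rho_1(G-s\theta)\,\rho_1(F)=\rho_1(F-s\theta)\,\rho_1(G).$$
If $\tau<1/4$, this identity and (2.6) imply
$$\big(\tfrac14-\tau\big)\big(\tfrac12-\tau\big)\le\tau\big(\tfrac12+\tau\big),$$
which simplifies to $\tau\ge1/10$. So $\tau\ge1/10$ in all cases. Substituting in (2.5) and letting $\xi\to0$ yields
$$\ln J(\nu)\le(1-t)\ln J(\mu)+t\ln J(\mu')-t/50.$$

Finally, $Z(\nu)=(1-t)Z(\mu)+tZ(\mu')$. The Brunn–Minkowski inequality gives
$$\ln\operatorname{vol}Z(\nu)\ge(1-t)\ln\operatorname{vol}Z(\mu)+t\ln\operatorname{vol}Z(\mu').$$
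Since $\nu$ is feasible in (2.1), we conclude that $\Phi(S)\ge(1-t)\Phi(S)+t\Phi(S')+t/50$. Rearranging and dividing by $t$ proves the theorem. ∎

#### 2.4.2 Convergence of the Whole Process

**Theorem 2.** *Let $R\subset\mathbb Z_+^n$ be finite, and let $B\ge1$ satisfy $\|v\|_1\le B$ for all $v\in R$. On every LP of the form (1.1), Algorithm 1 has the following properties.*

1. *It solves at most $100\,n\ln(2B)$ intersection sub-problems.*
2. *Each of its rays is an integer point of $32n\cdot\operatorname{conv}(R\cup\{0\})$.*
3. *It either correctly reports that the LP is unbounded, or returns $x_{\rm lb}\in\mathcal P$ and $\mathcal A$ with $b^\top x_{\rm lb}\ge\operatorname{val}_{\mathcal A}(v)\ge\operatorname{val}(v)$ for all $v\in R$.*

*In particular, for $R=R_H$ it uses at most $100\,n\ln(2nH)$ rays, each of height at most $32nH$.*

*Proof.* Claim 2 follows from (2.3), and claim 3 from the stopping rules.

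By Proposition 1 and Theorem 1, each iteration either lowers the rank of $S$ or lowers $\Phi(S)$ by at least $1/50$. Here we count the last iteration as lowering the rank to zero. There are at most $n$ iterations of the first kind.

By Proposition 2, the potential never increases and stays in $[0,\,n\ln(e^2B^2/2)]$. The number of iterations is therefore at most
$$n+50\,n\ln(e^2B^2/2)=n\,(101-50\ln2+100\ln B)\le100\,n\ln(2B).\qquad∎$$

Theorem 1 allows $S'$ to be any subset of the open halfspace. Additional sub-problems between two iterations therefore do no harm. For instance, one may alternate our rays with those of the generator in [12], skipping any of the latter whose height exceeds $32nH$. This at most doubles the bound on the number of rays.

We now turn to the optimality gap. Suppose the constraints are rational. Let $D$ be an integer such that, for every $\mathcal A\subseteq\overline{\mathcal A}$, each nonzero vertex and each extreme direction of $\mathcal P_{\mathcal A}$ is a positive multiple of a member of $R_D$. If the constraints have integer coefficients and right-hand sides of absolute value at most $\Delta\ge1$, then $D=\lceil(\sqrt n\,\Delta)^n\rceil$ is valid, by Cramer's rule and Hadamard's inequality.

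**Corollary 1.** *For rational constraints, one can either detect unboundedness, or find $x_{\rm lb}\in\mathcal P$ and $\mathcal A$ with*
$$b^\top x_{\rm lb}=\max\{b^\top x:\ x\in\mathcal P_{\mathcal A}\},\tag{2.7}$$
*within the following bounds.*

*(a) If $D$ is known: $100\,n\ln(2nD)$ rays of height at most $32nD$.*

*(b) If $D$ is unknown: $100\,n\,(2+\log_2D)\ln(4nD)$ rays of height at most $64nD$.*

*Proof.* Run Algorithm 1 on $R_H$ with $H\ge D$, and suppose it returns $x_{\rm lb}$ and $\mathcal A$. An extreme direction of $\mathcal P_{\mathcal A}$ with positive objective would give some $v\in R_H$ with $\operatorname{val}_{\mathcal A}(v)=\infty$, contradicting claim 3 of Theorem 2. Since $\mathcal P_{\mathcal A}\subseteq\mathbb R^n_+$, the maximum in (2.7) is thus attained at a vertex. This vertex is zero or lies on a ray of $R_H$, so its value is at most $b^\top x_{\rm lb}$. This proves (2.7), and hence (a).

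For (b), run the algorithm with $H=1,2,4,\dots$ until it reports unboundedness or (2.7) holds. Testing (2.7) requires no intersection sub-problem. There are at most $2+\log_2D$ runs, all with $H<2D$. ∎

#### 2.4.3 Computability of the Generator

The bounds of Theorem 2 can be attained without evaluating any integral. Call an integer vector *admissible* for $S$ if it equals $\sum_{v\in S}\lambda_vv$ with $\lambda\ge0$ and $0<\sum_v\lambda_v\le32n$. Call $S'\subseteq S$ an *outcome* of an admissible $r$ if some $\theta$ satisfies $\theta^\top r\ge0$ and $\theta^\top v<0$ on $S'$.

There are finitely many admissible vectors, and both notions can be tested by linear programming. The set $S$ is never its own outcome. So the recursion
$$N(\emptyset)=0,\qquad N(S)=1+\min_{r\text{ admissible}}\ \max_{S'\text{ outcome of }r}N(S')$$
is a finite computation. The proof of Theorem 2 shows that $N(S)\le100\,n\ln(2B)$. Always choosing a minimizing $r$ thus gives the same guarantees. This procedure is far too slow for practical use.

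## 3 A Matching Lower Bound

By a *packing LP* we mean (1.1) with $b=\mathbf 1$, all $c_a=1$, rational rows $a\ge0$, and $\mathbf 1^\top x\le1$ among the constraints.

**Theorem 3.** *Let $n\ge3$ and $H\ge1$ be integers, and let $\alpha\in[1,\infty]$. Put $p=\lfloor(n-1)/2\rfloor$ and $L=\lfloor\log_2(H+1)\rfloor$. Consider a deterministic algorithm that accesses the constraints only through intersection sub-problems on integer rays of height at most $\alpha H$. Suppose that on every packing LP, whichever first-hit constraints are returned, it outputs a feasible point dominating $R_H$. Then in the worst case it solves at least*
$$pL\cdot\max\{1,\ p/\alpha\}$$
*sub-problems.*

*Proof.* Let $q=n-1-p\ge p$, and write vectors as $(x_0,z,y)\in\mathbb R\times\mathbb R^p\times\mathbb R^q$. We describe an adversary. We may ignore the zero ray and rays with a negative entry, since their answers are known in advance.

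**Candidates.** For $j\le p$ and $i\le q$, the adversary keeps an interval of integers $Y_{ji}$, initially $\{0,\dots,2^L-1\}$. Block $j$ consists of the vectors $(H,e_j,y)$ with $y_i\in Y_{ji}$ for all $i$. The *candidates* are the members of the blocks not yet discarded, and they all lie in $R_H$. We track
$$W=\sum_{j,i}\log_2|Y_{ji}|,$$
which initially equals $pqL$.

**Constraints.** Each constraint has the form $(\mathbf 1+w_s)^\top x\le1$ with $\|w_s\|_\infty\le1/2$, starting with $w_0=0$. The adversary ensures that $w_s^\top v\le0$ for every $s$ and every candidate $v$. Each candidate therefore has value 1, which is optimal.

The first-hit constraints of a ray $r$ are those maximizing $w_s^\top r$. If this maximum is positive, the adversary answers from its current list.

Otherwise it chooses, as explained below, a vector $w$ with $w^\top r>0$ and $w^\top v\le0$ for the candidates it keeps. It appends $\delta w$ to the list and returns the new constraint. The rational $\delta>0$ is taken so small that $\|\delta w\|_\infty\le1/2$ and all earlier answers remain valid. This is possible because every earlier ray has a positive maximum.

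**Choice of $w$.** Let $r=(\bar x_0,\bar z,\bar y)$. There are two cases in which no candidate is lost.

- If $\bar x_0\ne H\sum_j\bar z_j$, take $w^\top x=\pm(x_0-H\sum_jz_j)$, with the sign that makes $w^\top r>0$.
- If $\bar x_0=0$ and $\bar z=0$, take $w^\top x=\sum_iy_i-qx_0$.

In the remaining cases, $\bar x_0=H\sum_j\bar z_j$ and the set $T=\{j:\bar z_j>0\}$ is nonempty. Integrality and the height limit give $|T|\le\sum_j\bar z_j\le\alpha$, so
$$|T|\le\min\{p,\alpha\}.\tag{3.1}$$

If all $Y_{ji}$ with $j\in T$ are singletons, take $w^\top x=\sum_{j\in T}z_j$ and discard these blocks. This leaves $W$ unchanged.

Otherwise fix $i$ such that $|Y_{ji}|\ge2$ for some $j\in T$. For each $j\in T$, let $m_j^-$ be the largest element of the lower half of $Y_{ji}$, and let $m_j^+$ be the smallest element of its upper half. For a singleton, both halves are the singleton itself. Since $\sum_T\bar z_jm_j^-<\sum_T\bar z_jm_j^+$, at least one of the following options applies.

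- If $\bar y_i>\sum_T\bar z_jm_j^-$, replace these intervals by their lower halves and take
$$w^\top x=y_i-\sum_{j\in T}m_j^-z_j-H\sum_{j\notin T}z_j.$$
- If $\bar y_i<\sum_T\bar z_jm_j^+$, replace them by their upper halves and take
$$w^\top x=\sum_{j\in T}m_j^+z_j-y_i.$$

With either option, $w^\top r>0$ and $w^\top v\le0$ for all remaining candidates. By (3.1), $W$ decreases by at most $\min\{p,\alpha\}$.

**Conclusion.** Suppose the algorithm outputs $x$ after fewer than $pqL/\min\{p,\alpha\}$ sub-problems. Then $W>0$, so some block that was not discarded has two candidates. They are not proportional, since both have first coordinate $H$.

A correct output must satisfy $x\ge0$ and $\mathbf 1^\top x=1$. Choose a candidate $v$ not proportional to $x$, and a rational $w$ with $w^\top v<0<w^\top x$. Appending a small multiple of $w$ preserves all answers and makes $x$ infeasible, a contradiction. The bound follows from $q\ge p$. ∎

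For $H\ge n$ we have $\ln(2nH)=O(L)$. The case $\alpha=\infty$ then shows that the count in Theorem 2 is optimal up to a constant factor. Moreover, a method using at most $CnL$ rays must have $\alpha\ge p^2/(Cn)$, which is $\Omega(n)$ for fixed $C$.

## 4 Applications

### 4.1 Dual LPs in Column Generation

Consider the dual of Elastic Cutting-Stock [12, §4.1], with positive integer demands $b$ and patterns $0\le a\le b$. The profit-indexed DP of [12, Algorithm 3] scans $M=\sum_ib_i$ item copies. On a ray $r$, it keeps at most $b^\top r+1$ states.

Fix an integer $B\ge1$ and take $R=\{v\in\mathbb Z_+^n:b^\top v\le B\}$. Then $\|v\|_1\le B$ on $R$, and claim 2 of Theorem 2 gives $b^\top r\le32nB$ for every generated ray. The total DP effort needed to dominate $R$ is therefore
$$O\big(Mn^2B\log(2B)\big)$$
state updates, whatever the item weights and the capacity. The work of the ray generator is not included in this count.

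### 4.2 Convex Functions Queried at Points with Small Denominators

**Corollary 2.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and given by a value and subgradient oracle. Let $H\ge1$ and $\emptyset\ne X\subseteq\{0,\dots,H\}^d$. With at most $100(d+1)\ln(2+2dH)$ queries, one can find $x\in\operatorname{conv}X$ such that $f(x)\le\min_Xf$. The point $x$ and all the queries have the form $y/m$, with $y\in\mathbb Z^d$ and $m\in\{1,\dots,32(d+1)\}$.*

*Proof.* Start from the pointed set $S=\{1\}\times X$, and let $\texttt{nextRay}(S)=(m,y)$. By (2.3), $1\le m\le32(d+1)$ and $y/m\in\operatorname{conv}X$. Query $y/m$, and let $\gamma$ be the returned subgradient.

The vector $\theta=(-\gamma^\top y/m,\ \gamma)$ is orthogonal to $(m,y)$. Every $v$ with $\theta^\top(1,v)\ge0$ satisfies $f(v)\ge f(y/m)$. Remove these points and repeat until $S$ is empty, then return the best queried point. The count is that of Theorem 2, with $n=d+1$ and $B=1+dH$. ∎

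No integrality assumption is made on the minimizers of $f$.

## 5 Conclusions

With a suitable generator, the finite convergence of integer ray projection becomes a quantitative statement. All rays of height at most $H$ are dominated by $O(n\log(2nH))$ rays of height $O(nH)$. For $H\ge n$, no deterministic method can lower the order of the count, or keep that order and lower the order of the height.

Two questions remain. The first is whether comparable rays can be generated quickly for structured polytopes such as Cutting-Stock duals. The second is whether the extra logarithmic factor in Corollary 1(b) is necessary.

## A Proof of the Rounding Lemma

The argument is the splitting induction of Karingula and Lovett [8]. We only replace signs by prescribed residues modulo 1, and finite distributions by densities.

Let $f$ be a Borel probability density on $\mathbb R^k\times\{0,1\}^\ell\subset\mathbb R^{k+\ell}$, with respect to Lebesgue measure times counting measure. Assume that $f$ vanishes outside a bounded set, and let $m$ be its mean. Vectors of $\mathbb R^k$ are padded with zeros where needed.

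**Claim.** *Suppose $\int\min\{f(x),f(x+4v_i)\}\,dx\ge\frac12$ for $i=1,\dots,j$. Then for all reals $\zeta_1,\dots,\zeta_j$, there are $t_i\in\zeta_i+\mathbb Z$ such that*
$$m+\sum_{i\le j}t_iv_i\in\operatorname{conv}\{f>0\}.$$

We use induction on $j$, for all $\ell$ at once. For $j=0$, this is the standard fact that the mean of a distribution lies in every convex set carrying it.

For $j\ge1$, put $v=v_j$ and add one binary coordinate:
$$\tilde f(x,0)=\tfrac12\max\{f(x-2v),f(x+2v)\},\qquad\tilde f(x,1)=\tfrac12\min\{f(x-2v),f(x+2v)\}.$$
Then $\tilde f$ is a probability density with mean $(m,\beta)$, where $\beta\ge1/4$ by the hypothesis on $v_j$.

The hypothesis on $v_i$ is equivalent to $\|f-f(\cdot+4v_i)\|_1\le1$. It passes to $\tilde f$, because
$$|\max(a,b)-\max(a',b')|+|\min(a,b)-\min(a',b')|\le|a-a'|+|b-b'|.$$
By induction, there is a point $w=m+\sum_{i<j}t_iv_i$, with $t_i\in\zeta_i+\mathbb Z$, such that $(w,\beta)$ is a convex combination of points $(x_h,\sigma_h)$ at which $\tilde f>0$. The points with $\sigma_h=1$ have total weight $\beta$.

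If $\sigma_h=0$, at least one of $x_h\pm2v$ lies in $\{f>0\}$, and we move $x_h$ there. If $\sigma_h=1$, both do, so we may move $x_h$ anywhere on the segment between them. It follows that $\operatorname{conv}\{f>0\}$ contains $w+tv$ for all $t$ in a closed interval of length $4\beta\ge1$. This interval meets $\zeta_j+\mathbb Z$, which proves the claim.

To prove Lemma 1, let $f=\mathbf 1_K/\operatorname{vol}K$ and fix $x\in\mathbb R^k$. Write $x+m=-\sum_{i\le k}\zeta_iv_i$. The claim gives $t_i\in\zeta_i+\mathbb Z$ with $m+\sum_it_iv_i\in K$. Hence $x+K$ contains the integer point $\sum_i(t_i-\zeta_i)v_i$. ∎
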